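# On Condition C and Almost Everywhere Invex Functions

Claude

*Autonomous unpublished manuscript*

We determine how large an exceptional set can be allowed in the theorem of Mohan and Neogy that invexity and Condition C imply preinvexity. For $n\le 2$, a locally Lipschitz function on $R^n$ that is invex outside a null set, with a kernel satisfying Condition C, obeys the preinvexity inequality almost everywhere. For $n\ge3$ this fails even for polynomials. In fact, every Borel kernel can then be approximated uniformly, outside a null set, by Borel kernels that satisfy Condition C everywhere. For $C^1$ functions and $n\ge 3$, the critical Hausdorff dimension of the exceptional set is the infimum of the dimensions of sets of Nikodym type. It equals 3 when $n=3$.

## 1. INTRODUCTION

In 1995 Mohan and Neogy [10] found a condition under which the invexity of Hanson [4] implies preinvexity, as studied by Weir and Mond [15]. We recall these notions. A *kernel* is any function $\eta:R^n\times R^n\to R^n$.

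**DEFINITION 1.1.** A function $f$ is *invex on* $D\subseteq R^n$ with respect to $\eta$ if it is differentiable at each point of $D$ and, for all $x,y\in D$,

$$f(x)-f(y)\ge \eta(x,y)\cdot\nabla f(y). \tag{1.1}$$

It is *quasiinvex on* $D$ if, in place of (1.1), $f(x)\le f(y)$ implies $\eta(x,y)\cdot\nabla f(y)\le0$.

**DEFINITION 1.2.** A set $A$ is *invex* with respect to $\eta$ if it contains the segment $[y,y+\eta(x,y)]$ whenever $x,y\in A$. A function $f$ on such a set is *preinvex* if, for all $x,y\in A$,

$$f(y+\lambda\eta(x,y))\le\lambda f(x)+(1-\lambda)f(y),\qquad 0\le\lambda\le1. \tag{1.2}$$

It is *prequasiinvex* if, for all $x,y\in A$,

$$f(y+\lambda\eta(x,y))\le\max\{f(x),f(y)\},\qquad 0\le\lambda\le1. \tag{1.3}$$

**Condition C.** For all $x,y\in R^n$ and $0\le\lambda\le1$, the point $z=y+\lambda\eta(x,y)$ satisfies

$$\eta(y,z)=-\lambda\eta(x,y),\qquad \eta(x,z)=(1-\lambda)\eta(x,y).$$

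**THEOREM 1.1** (Mohan and Neogy [10]). *Let $\eta$ satisfy Condition C, let $A$ be invex, and let $f$ be differentiable on an open set containing $A$. If $f$ is invex (quasiinvex) on $A$, then it is preinvex (prequasiinvex) on $A$.*

Condition C has since become a standard hypothesis. Yang, Yang and Teo [17] use it to relate invexity to monotonicity. Jabarootian and Zafarani [5] treat locally Lipschitz functions, imposing (1.1) for every Clarke subgradient at every point. Kernels satisfying the condition are not easy to find, and Zălinescu [18] has shown that some published examples are incorrect. Explicit kernels for invexity alone are constructed by Nishioka [12].

In this note we ask whether (1.1) is needed at every point. For a Lipschitz function it makes sense only almost everywhere, and for $\eta(x,y)=x-y$ that is enough. Under Condition C the answer depends on the dimension.

For $n\le2$, a null set of exceptions in the hypothesis produces only a null set of exceptions in the conclusion (Theorem 4.1). For $n\ge3$, Borel kernels satisfying Condition C approximate all Borel kernels almost everywhere (Theorem 3.1). Consequently every nonconstant polynomial is invex on a set of full measure with respect to such a kernel. For one quartic with a strict nonglobal local minimum, (1.1) even holds for every $x$ and almost every $y$ (Example 3.1). These kernels are necessarily irregular (Remark 4.1). Finally, for $C^1$ functions and $n\ge 3$, we identify the critical dimension of the exceptional set (Theorem 4.2). It is at least the least dimension of a Kakeya set, and so equals 3 in $R^3$ by the theorem of Wang and Zahl [14].

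The closest earlier results are geometric. Larman [8] constructed disjoint segments in $R^3$ whose end points form a set of positive measure. Ambrosio, Kirchheim and Pratelli [1] constructed a set of full measure in a cube whose points lie on pairwise disjoint segments, one point to a segment. We need entire lines, in a dense set of directions through each point, and we construct these in the next section.

## 2. DISJOINT STARS

Measure means Lebesgue measure. A map is *simple* if it is Borel and takes finitely many values.

**DEFINITION 2.1.** A *star* with centre $y$ is the union of a nonempty family of lines through $y$, called the lines of the star.

Our first lemma is a finite form of the classical constructions of Nikodym [11] and Davies [3]. We include a proof.

**LEMMA 2.1.** *Let $Q\subseteq R^2$ be bounded, $0<r<R$ and $\varepsilon>0$. There is a simple function $\sigma:R^2\to[-\varepsilon,\varepsilon]$ such that*

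$$\{p+t(1,\sigma(p)) : p\in Q,\ r\le|t|\le R\}$$

*lies in a compact set of area less than $\varepsilon$.*

*Proof.* By scaling and enlarging $R$, we may take $r=3$ and $R=L-1$, with $L$ an integer. First let $p=(a,b)\in[-1,1)\times[0,1)$. The abscissae $a+t$ then lie in $J=\{s:2\le|s|\le L\}$.

Fix an integer $M\ge2$, and let $s_1<\dots<s_q$ be the multiples of $1/M$ in $J$, so that $q\le2LM$. Put $e_k=-\operatorname{sign}s_k$ and $w_k=e_k(a-s_k)\in[1,L+1]$. Starting from $b_0=b$, define integers $m_k\ge0$ and remainders $b_k$ by

$$b_{k-1}=m_kw_kM^{-k}+b_k,\qquad 0\le b_k<w_kM^{-k}.$$

Then $m_1<M$, and $m_k<Mw_{k-1}/w_k$ for $k\ge2$. The ratio $w_{k-1}/w_k$ is at most $1+1/M$, except at the index with $s_k=2$, where it is less than 3. Thus $m_k\le M$ at all other indices, and $m_k<3M$ always. The number of possible strings $(m_1,\dots,m_{k-1})$ is therefore at most $3(M+1)^{k-1}\le3e^{2L}M^{k-1}$.

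Consider the affine function

$$g_p(s)=b_q+\sum_{j=1}^q m_je_jM^{-j}(s-s_j).$$

It satisfies $g_p(a)=b$. Its slope $\sigma(p)$ is a simple function of $p$, with $|\sigma(p)|\le6$. If $s\in J$ and $|s-s_k|\le1/M$, then $b_q$ and the terms with $j\ge k$ together contribute at most

$$(L+1+3+12L)M^{-k}\le14LM^{-k}$$

in absolute value. Over this range of $s$, the graphs of all the $g_p$ therefore lie in at most $3e^{2L}M^{k-1}$ closed parallelograms, each of area $56LM^{-k-1}$. Summing over $k$, we see that the graphs over $J$ lie in a compact set of area at most $C/M$, where $C$ depends only on $L$.

Now multiply the second coordinate by $\varepsilon/6$, and cover $Q$ by finitely many disjoint translates of the resulting rectangle. Their number does not depend on $M$, so the lemma follows for large $M$. ∎

**LEMMA 2.2.** *Let $n\ge3$, let $B,B'\subseteq R^n$ be bounded Borel sets, and let $u:B\to R^n$ and $v:B'\to R^n$ be simple. Let $0<r<R$ and $\varepsilon>0$. There are a simple map $\tilde u:B\to R^n$ with $|\tilde u-u|<\varepsilon$ and a Borel set $D\subseteq B'$ of measure less than $\varepsilon$ such that the sets*

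$$\{y+t\tilde u(y):y\in B,\ r\le|t|\le R\},\qquad \{y'+sv(y'):y'\in B'\setminus D,\ s\in R\} \tag{2.1}$$

*are at positive distance. In the second set, $s$ ranges over all real numbers.*

*Proof.* Suppose first that $v$ is constant. Since $n\ge3$, there is an orthogonal projection $\pi$ onto a plane with $\pi v=0$. After a small change of $u$, we may assume that $\pi u$ never vanishes.

Let $B_i$ be the finitely many sets on which $u$ takes a constant value $c_i$. Choose $w_i$ so that $\pi c_i,\pi w_i$ is a basis of the plane. Apply Lemma 2.1, in this basis, to $\pi(B_i)$. This gives a function $\sigma_i$, and we put

$$\tilde u(y)=c_i+\sigma_i(\pi y)w_i,\qquad y\in B_i.$$

We can make $\tilde u$ as close to $u$ as we wish, with the first set in (2.1) projecting into a compact set $Z$ of arbitrarily small area. For small $\rho>0$, the open $\rho$-neighbourhood $U$ of $Z$ also has small area. Since $B'$ is bounded, $D=B'\cap\pi^{-1}(U)$ has small measure. For $y'\in B'\setminus D$, the line through $y'$ with direction $v$ projects to a single point outside $U$. The sets in (2.1) are thus at distance at least $\rho$.

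In general, treat the finitely many values of $v$ one after another. A change of size $\delta$ in $\tilde u$ moves the points of the first set by at most $R\delta$. Hence sufficiently small later changes preserve the separations already obtained. ∎

The lemma changes only one of the two families of lines, and this allows it to be iterated.

**THEOREM 2.1.** *Let $n\ge3$. There are a Borel set $N\subseteq R^n$ of full measure and Borel maps $u_j:R^n\to R^n\setminus\{0\}$, $j\ge1$, with the following properties.*

(a) *For every $y$, the directions $u_j(y)/|u_j(y)|$ are dense in the unit sphere.*

(b) *The stars $\Sigma(y)=\{y+tu_j(y):t\text{ real},\ j\ge1\}$, $y\in N$, are pairwise disjoint.*

*Proof.* Let $a_1,a_2,\dots$ be dense in the unit sphere, and begin with $u_j\equiv a_j$. We modify these maps in stages $k=1,2,\dots$, keeping them simple.

For stage $k$, choose finitely many disjoint closed cubes in $[-k,k]^n$, of diameter less than $1/k$, that cover it up to measure $2^{-k}$. Let $r_k\in(0,1)$ be less than one third of the distance between any two of them. For each ordered pair $(B,B')$ of distinct cubes and each pair $i,j\le k$ in turn, apply Lemma 2.2 with

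$$u=u_i|_B,\qquad v=u_j|_{B'},\qquad r=r_k,\qquad R=k,$$

and replace $u_i$ on $B$ by $\tilde u$.

Number these steps consecutively through all stages. Step $m$, belonging to stage $k_m$, produces a set $D_m$ and a positive lower bound $\rho_m$ for the distance in (2.1). We perform it with

$$\varepsilon_m=2^{-m-1}\min\{1,\rho_1/k_1,\dots,\rho_{m-1}/k_{m-1}\}.$$

Each $u_j$ converges uniformly to a Borel map, again denoted by $u_j$. Since it is unchanged before step $j$, we have $|u_j-a_j|\le2^{-j}$. This gives (a), and also $\frac12\le|u_j|\le\frac32$.

After step $m$, each $u_j$ changes by at most $\rho_m/(4k_m)$ in total. So, with the data $B,B',i,j,k$ of that step, the limit maps satisfy

$$y+tu_i(y)\ne y'+su_j(y')\quad\text{for } y\in B,\ y'\in B'\setminus D_m,\ r_k\le|t|\le k,\ |s|\le k. \tag{2.2}$$

Let $G_k$ be the union of the cubes of stage $k$, with the sets $D_m$ of that stage removed. Let $N$ consist of the points that lie in $G_k$ for all large $k$. The measures of $[-k,k]^n\setminus G_k$ are summable, so $N$ has full measure by the Borel–Cantelli lemma.

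Suppose that $y+tu_i(y)=y'+su_j(y')$ for distinct $y,y'\in N$. Take $k$ larger than $i,j,|t|,|s|$ and $1/|y-y'|$, with $y,y'\in G_k$. Then $y$ and $y'$ lie in different cubes of stage $k$. By (2.2), $|t|<r_k$. Exchanging the roles of the two points gives $|s|<r_k$. Thus $|y-y'|<3r_k$, contrary to the choice of $r_k$. ∎

## 3. KERNELS SATISFYING CONDITION C

The following proposition turns disjoint stars into kernels.

**PROPOSITION 3.1.** *Let $\Sigma(y)$, $y\in N$, be any family of pairwise disjoint stars with centres $y$. For each $y\in N$ and $x\notin\Sigma(y)$, choose a line $\ell(x,y)$ of $\Sigma(y)$ and a point $\tau(x,y)$ on it. Then the kernel*

$$\eta(x,z)=\begin{cases}x-z,& x\text{ and }z\text{ lie on one line of some star},\\ \tau(x,y)-z,& x\notin\Sigma(y)\text{ and }z\in\ell(x,y)\text{ for some }y\in N,\\ 0,&\text{otherwise}\end{cases}$$

*satisfies Condition C.*

*Proof.* The kernel is well defined because the stars are disjoint. It vanishes on the diagonal, so Condition C holds at pairs with $\eta(x,z)=0$.

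At any other pair, $z$ and $w=z+\eta(x,z)$ lie on a line $\ell$ of a star, and $\eta(x,z')=w-z'$ for all $z'\in\ell$. By the first case, also $\eta(z,z')=z-z'$. Taking $z'=z+\lambda\eta(x,z)$ gives both identities. ∎

**THEOREM 3.1.** *Let $n\ge3$, and let $N$ be the set of full measure in Theorem 2.1. For every Borel kernel $\eta_0$ and every Borel function $\varepsilon(x,y)>0$, there is a Borel kernel $\eta$ that satisfies Condition C everywhere and*

$$|\eta(x,y)-\eta_0(x,y)|<\varepsilon(x,y)\qquad\text{for all distinct }x,y\in N.$$

*Proof.* Enumerate the pairs $(j,t)$ with $j\ge1$ and $t$ rational. For $y\in N$ and $x\notin\Sigma(y)$, take the first pair with $|tu_j(y)-\eta_0(x,y)|<\varepsilon(x,y)$. Such a pair exists by Theorem 2.1(a). Let $\ell(x,y)$ be the $j$th line of $\Sigma(y)$, put $\tau(x,y)=y+tu_j(y)$, and apply Proposition 3.1.

If $x,y\in N$ are distinct, then $x\in\Sigma(x)$, and hence $x\notin\Sigma(y)$. Thus $\eta(x,y)=tu_j(y)$, as required.

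For each $j$, the Borel map $(y,t)\mapsto y+tu_j(y)$, with $y\in N$ and $t$ real, is injective. By the Lusin–Souslin theorem [6, Section 15], it has a Borel image and a Borel inverse. Therefore the three cases in Proposition 3.1 are Borel sets, and $\eta$ is Borel on each. ∎

*Remark 3.1.* Approximation cannot be replaced by equality almost everywhere. If $\eta(x,y)=e\ne0$ for almost every $y$, then this holds at both $y$ and $y+e/2$ for some $y$, which violates Condition C.

**COROLLARY 3.1.** *Let $n\ge3$, and let $f$ be locally Lipschitz on $R^n$ with $\nabla f\ne0$ almost everywhere. Then $f$ is invex on a set of full measure with respect to a Borel kernel satisfying Condition C.*

*Proof.* Let $D$ be the Borel set on which $\nabla f$ exists and is nonzero. For $y\in D$, put

$$\eta_0(x,y)=\frac{f(x)-f(y)-1}{|\nabla f(y)|^2}\,\nabla f(y),\qquad \varepsilon(x,y)=\frac1{|\nabla f(y)|}.$$

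Put $\eta_0=0$ and $\varepsilon=1$ elsewhere. The kernel of Theorem 3.1 satisfies (1.1) for distinct $x,y\in D\cap N$. It does so for $x=y$ because $\eta(y,y)=0$. ∎

For many functions no exceptions are needed in the variable $x$.

**THEOREM 3.2.** *Let $n\ge3$, and let $f\in C^1(R^n)$ have $\nabla f\ne0$ almost everywhere. Suppose that $f$ is convex on every line whose direction lies in a fixed nonempty open cone. Then there are a Borel kernel satisfying Condition C and a null set $E$ such that (1.1) holds for every $x\in R^n$ and every $y\notin E$.*

*Proof.* Let $E$ consist of the complement of $N$ and the zeros of $\nabla f$. For $y\notin E$, let $u(y)$ be the first of the vectors $u_j(y)$ that lies in the cone and is not orthogonal to $\nabla f(y)$. Use the line through $y$ with direction $u(y)$ as the star at $y$, and apply Proposition 3.1 with

$$\tau(x,y)=y+\frac{f(x)-f(y)}{u(y)\cdot\nabla f(y)}\,u(y).$$

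The kernel is Borel, as before. If $x$ is off the line, (1.1) holds with equality. If $x$ is on the line, then $\eta(x,y)=x-y$, and (1.1) follows from convexity on that line. ∎

**EXAMPLE 3.1.** For $n\ge3$, let

$$f(x)=3x_1^4-4x_1^3-12x_1^2+x_2^2+\dots+x_n^2.$$

Its second derivative in the direction $u$ is at least $-28u_1^2+2(u_2^2+\dots+u_n^2)$, and it has three stationary points. So Theorem 3.2 applies.

The point $p=(-1,0,\dots,0)$ is a strict local minimizer with $f(p)=-5$, whereas $f(q)=-32$ at $q=(2,0,\dots,0)$. Hence $f$ is neither invex nor preinvex on $R^n$ with respect to any kernel.

Moreover, let $x$ be near $q$ and let $y\notin E$ be near $p$. Then (1.1) forces $|\eta(x,y)|\ge20/|\nabla f(y)|$, which is large. Since $f$ tends to infinity at infinity,

$$f(y+\eta(x,y))>0>\max\{f(x),f(y)\}.$$

Thus (1.2) and (1.3) both fail on a set of pairs of positive measure.

## 4. EXCEPTIONAL SETS

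We now find which exceptional sets can be allowed. Except in Theorem 4.2(b) and Corollary 4.1, the setting is as follows. The kernel $\eta$ satisfies Condition C and need not be measurable. The set $A$ is invex, the function $f$ is locally Lipschitz on an open set containing $A$, and $f$ is invex (quasiinvex) on $A\setminus E$.

**LEMMA 4.1.** *Let $x,y\in A\setminus E$, and put*

$$\Lambda=\{\lambda\in[0,1]:y+\lambda\eta(x,y)\in E\}.$$

*If $\Lambda$ is null, or if $f$ is $C^1$ and $\Lambda$ has empty interior, then (1.2) (respectively (1.3)) holds at $(x,y)$.*

*Proof.* Put $z=y+\lambda\eta(x,y)$ and $h(\lambda)=f(z)-f(x)$. The function $h$ is Lipschitz. For $\lambda\in(0,1)\setminus\Lambda$, Condition C gives

$$(1-\lambda)h'(\lambda)=\eta(x,z)\cdot\nabla f(z).$$

At these $\lambda$, invexity yields $(1-\lambda)h'+h\le0$, and quasiinvexity yields $h'\le0$ wherever $h>0$. Under either hypothesis on $\Lambda$, these statements hold almost everywhere, in the $C^1$ case by continuity.

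In the invex case $h/(1-\lambda)$ is therefore nonincreasing on $[0,1)$, which gives (1.2). In the quasiinvex case $\max\{h,0\}$ is nonincreasing, which gives (1.3). ∎

The next proof uses the familiar fact that noncrossing segments in the plane have Lipschitz directions.

**THEOREM 4.1.** *Let $n\le2$ and let $E$ be null. Then, for every $x\in A\setminus E$, inequality (1.2) (respectively (1.3)) holds for almost every $y\in A$.*

*Proof.* Fix $x$, and let $Y$ be the set of $y\in A\setminus E$ for which $\Lambda$ is not null. For these points $\eta(x,y)\ne0$. By Lemma 4.1 it suffices to show that $Y$ is null. For $n=1$ it is empty, so let $n=2$.

Put $T(y)=y+\eta(x,y)$. By Condition C, $T$ is constant on $[y,T(y)]$. Hence, if two of the open segments $(y,T(y))$ share a point $z$, both lie on the line through $z$ and $T(z)$.

Let $y\in Y$. After possibly exchanging the coordinates, we can find rationals $c$ and $\delta>0$ with two properties. The segment $(y,T(y))$ contains the graph of an affine function over $[c-2\delta,c+2\delta]$, and the part over $[c-\delta,c+\delta]$ meets $E$ in a set of positive outer length. There are countably many choices. We fix one and normalize it to $c=0$, $\delta=1$.

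Write the corresponding affine functions as $p+t\sigma$. Two distinct ones do not agree anywhere on $[-2,2]$, so $|\sigma-\sigma'|\le|p-p'|/2$. Thus $\sigma$ is a $\frac12$-Lipschitz function of $p$ on some set $P$. Extend it to the real line with the same constant, and put

$$\Phi(t,p)=(t,\,p+t\sigma(p)).$$

This map is locally Lipschitz. It maps the strip $|t|\le1$ onto itself with a locally Lipschitz inverse. The part of $\Phi^{-1}(E)$ in the strip is therefore null, and Fubini's theorem shows that $P$ is null. The points $y$ under consideration lie in $\Phi(\{(t,p):p\in P\})$, which is then null as well. ∎

**COROLLARY 4.1.** *Let $n\le2$, and let $f$ be locally Lipschitz on $R^n$ with bounded sublevel sets. Suppose that $f$ is invex on a set of full measure with respect to a kernel satisfying Condition C. Then $f$ is preinvex on $R^n$ with respect to some kernel. In particular, every local minimizer is global.*

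*Proof.* By Theorem 4.1, any pair $(x,y)$ is a limit of pairs $(x_k,y_k)$ that satisfy (1.2). The case $\lambda=1$ shows that the vectors $\eta(x_k,y_k)$ are bounded. Any limit point can serve as the value of the new kernel at $(x,y)$. If $f(x)<f(y)$, then (1.2) with small $\lambda$ shows that $y$ is not a local minimizer. ∎

In particular, Corollary 3.1 and Theorem 3.1 are false for $n\le2$.

*Remark 4.1.* Theorem 4.1 holds in every dimension if $\eta(x,\cdot)$ is Lipschitz on each of countably many sets that cover $A$. Indeed, let $v:R^n\to R^n$ be a Lipschitz extension of one piece, and let $E'\supseteq E$ be a null Borel set. For each $\lambda$, the area formula gives $\det(I+\lambda Dv(y))=0$ for almost every $y$ with $y+\lambda v(y)\in E'$. For fixed $y$, this determinant vanishes for at most $n$ values of $\lambda$. By Fubini's theorem, $\Lambda$ is null for almost every $y$ in the piece. So the kernel in Example 3.1 cannot be piecewise Lipschitz.

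For $n\ge3$ we measure the exceptional set by its Hausdorff dimension, written $\dim$.

**DEFINITION 4.1.** Let $E^*$ be the union of all lines that contain a nondegenerate segment lying in $E$. We say that $E\subseteq R^n$ is of *Nikodym type* if $E^*$ is not null. Let $\nu_n$ be the infimum of the dimensions of such sets.

**THEOREM 4.2.** *Let $n\ge3$.*

(a) *If $f$ is $C^1$ and $\dim E<\nu_n$, then the conclusion of Theorem 4.1 holds.*

(b) *If $\nu_n<d\le n$, there are a set $E$ with $\dim E<d$, a function $f\in C^\infty(R^n)$, and a kernel satisfying Condition C such that $f$ is invex on $R^n\setminus E$, but (1.2) and (1.3) fail for all $x\in U\setminus E$ and $y\in Y'$. Here $U$ is a nonempty open set and $Y'$ is not null.*

The kernel in (b) is obtained with the axiom of choice and is not claimed to be measurable. Its construction uses a transfinite partition of space, as in Conway and Croft [2], and the addition of a zero-dimensional set, as in Keleti and Máthé [7].

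*Proof.* (a) Both $E$ and $E^*$ are null. For $y$ outside their union, $\Lambda$ has empty interior, and Lemma 4.1 applies.

(b) Take $E_0$ of Nikodym type with $\dim E_0<d$. By a countable decomposition and an affine change of coordinates, we obtain a bounded non-null set $Y\subseteq\{z_n>3\}$ and a constant $K\ge1$ with the following property. Each $y\in Y$ lies on a line $\ell_y$, with direction $(v,1)$ and $|v|\le K$, whose part in the slab $|z_n|\le2$ lies in $E_0$.

Let $\Gamma=\{(s,s^2,\dots,s^n):s\in\Gamma_0\}$, where $\Gamma_0\subseteq(0,1)$ is a Cantor set of upper box dimension zero. Put $E=E_0+\Gamma$. The product inequality for dimension gives $\dim E\le\dim E_0<d$. We call the lines $\ell_y+\gamma$, with $y\in Y$ and $\gamma\in\Gamma$, *special*. Their parts in the slab $|z_n|\le1$ lie in $E$.

Put

$$\alpha(z)=z_n+\frac{z_1}{2K},\qquad f_0(z)=e^{\alpha(z)},\qquad f(z)=e^{\alpha(z)+\psi(z_n)},$$

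where $\psi$ is smooth and supported in $(-1,1)$. On each special line, $\alpha$ increases strictly with $z_n$. Let $z^0$ be the point of $\ell_y+\gamma$ with $z^0_n=0$. These points form a bounded set. We can therefore choose $\psi(0)$ large and $c>0$ small so that, for all $y\in Y$ and $\gamma\in\Gamma$,

$$f(z^0)>f(y+\gamma)=f_0(y+\gamma)>f_0(z^0)>c. \tag{4.1}$$

Call a line *ordinary* if it has a direction $(1,s,\dots,s^{n-1})$ with $0<s<\theta$. If $\theta$ is small, then along every such line $g=\log f$ satisfies $g'\ge1/(4K)$ and $g''\ge-1/(16K^2)$. Hence $f$ is convex on ordinary lines and takes every positive value on each. The same is true of $f_0$ on special lines.

We next partition $R^n$ into lines of these two kinds. Let $\mathfrak c$ be the cardinality of the continuum. Enumerate the points of $R^n$ as $p_\beta$, and the null Borel sets as $Z_\beta$, for $\beta<\mathfrak c$. At step $\beta$, fewer than $\mathfrak c$ lines have been chosen.

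Apply Fubini's theorem with a nonatomic probability measure on $\Gamma$. It gives $y\in Y$ such that $y+\gamma\notin Z_\beta$ for almost all, and hence for $\mathfrak c$ many, $\gamma\in\Gamma$. An earlier line $\ell$ meets $\ell_y+\gamma$ only if $\gamma\in\ell-\ell_y$. Since $n\ge3$, the set $\ell-\ell_y$ lies in a hyperplane, and so contains at most $n$ points of $\Gamma$. We can thus add a special line that misses all earlier lines and carries a point $y_\beta=y+\gamma\notin Z_\beta$.

If $p_\beta$ is still uncovered, we also add an ordinary line through it that misses all the chosen lines. This is possible because each chosen line excludes at most $n-1$ values of $s$.

The result is a partition of $R^n$ into lines. The set $Y'=\{y_\beta:\beta<\mathfrak c\}$ lies in no $Z_\beta$, so it is not null.

For a line $\ell$ of the partition, let $F_\ell=f_0$ if $\ell$ was added as a special line, and $F_\ell=f$ otherwise. Apply Proposition 3.1 with these lines as stars, taking for $\tau$ the point of $\ell$ at which $F_\ell=f(x)$.

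Let $x\notin E$ and $z\in\ell\setminus E$. The functions $F_\ell$ and $f$ agree near every point of $\ell\setminus E$. Hence $w=z+\eta(x,z)\in\ell$ satisfies $F_\ell(w)=f(x)$, whether or not $x\in\ell$. By convexity of $F_\ell$ on $\ell$,

$$f(x)=F_\ell(w)\ge f(z)+\eta(x,z)\cdot\nabla f(z).$$

Thus $f$ is invex on $R^n\setminus E$.

Finally, let $U=\{f<c\}$ and $x\in U\setminus E$. By (4.1), the segment $[y_\beta,y_\beta+\eta(x,y_\beta)]$ contains the point $z^0$ of its line, and $f(z^0)>\max\{f(x),f(y_\beta)\}$. So (1.2) and (1.3) fail. ∎

Let $\kappa_n$ be the least dimension of a Kakeya set, that is, a compact subset of $R^n$ containing a unit segment in every direction. Keleti and Máthé [7, Theorem 2.6] prove that any set containing segments in a set of directions of positive outer measure has dimension at least $\kappa_n$. The standard projective argument [9, Theorem 11.11] now gives the following bound.

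**PROPOSITION 4.1.** *For $n\ge3$, we have $\kappa_n\le\nu_n\le n$.*

*Proof.* The upper bound is clear. Let $E$ be of Nikodym type. Enlarging it without changing its dimension, we may assume that it is a $G_\delta$ set. The closed segments contained in $E$ then form a $G_\delta$ family.

For each $i$, the union of the lines that contain such a segment and on which $z_i$ is not constant is analytic, and hence measurable. For some $i$, say $i=n$, this union has positive measure. After a translation, it meets the hyperplane $z_n=0$ in a set of positive $(n-1)$-dimensional measure.

Off this hyperplane, the map $z\mapsto(z_1,\dots,z_{n-1},1)/z_n$ is a diffeomorphism. It carries a transversal line through $(p,0)$ into a line with direction $(p,1)$. The image of $E$ therefore contains segments in a set of directions of positive measure, and $\dim E\ge\kappa_n$. ∎

**COROLLARY 4.2.** *For $C^1$ functions in $R^3$, the conclusion of Theorem 4.1 holds whenever $\dim E<3$. It can fail when $E$ is merely null, even for a polynomial and a Borel kernel.*

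*Proof.* Wang and Zahl [14] prove that $\kappa_3=3$. Apply Proposition 4.1, Theorem 4.2(a) and Example 3.1. ∎

*Remark 4.2.* In general $\nu_n\ge(n+2)/2$, by Wolff's bound [16] for $\kappa_n$. The recent preprint [13] asserts that $\kappa_4=4$, which extends Corollary 4.2 to $R^4$. We do not evaluate $\nu_n$ in higher dimensions. By Theorem 4.2, for $n\ge 3$ every exceptional set of dimension less than $n$ can be allowed for $C^1$ functions if and only if every set of Nikodym type in $R^n$ has dimension $n$.
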